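# An Inexact Dual Cutting-Plane Method That Adapts to the Unknown Coupling in Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many rounds dual decomposition needs, and how accurately its inner subproblems must be solved, for a given matrix of linear coupled constraints. A deterministic cutting-plane method is proposed that sees only the total cost and the constraint residual of the inner solutions. It requires an $l_1$ bound on an optimal multiplier, a bound on the residuals, and a known inner error of at most $\epsilon/32$, where $\epsilon$ is the target accuracy. Its number of rounds is bounded through weighted singular values of the problem, which it does not know. For strongly convex costs, the bound is at most of order $\epsilon^{-1/3}$, up to logarithms, with inner errors of order $\epsilon^{4/3}$ and with the largest row norm in place of the spectral norm. It is smaller for structured couplings. Without strong convexity, the rate is controlled by the discrepancy of the residuals. Lower bounds are proved for deterministic methods on one-block problems with equality constraints. They match the upper bounds, up to logarithmic factors in the rounds and the accuracy, for every coupling matrix in the strongly convex case and for every compact symmetric convex set of residuals in the convex case. Only rounds are counted, not the arithmetic of the coordinator.

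**Keywords** Convex optimization · Dual decomposition · Inexact oracle · Cutting-plane method · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C46 · 90C60

## 1 Introduction

Separable convex problems with linear coupled constraints arise in network resource allocation [1] and in model predictive control [2]. Dual decomposition solves them in *rounds*. In each round a coordinator announces a multiplier, and the blocks solve their inner subproblems in parallel, usually with some total error $\delta$. The basic questions are how many rounds are needed and how large $\delta$ may be.

Several worst-case answers are known. Subgradient and multiplicative-weights methods need about $\epsilon^{-2}$ rounds [3,4], which cannot be improved in general [5]. Classical cutting-plane methods need about $m\log(1/\epsilon)$ rounds for $m$ constraints [6]. For strongly convex costs, the inexact dual fast gradient methods of Necoara and Nedelcu [7] and of Li et al. [8] need about $\epsilon^{-1/2}$ rounds, with $\delta$ of order $\epsilon^{3/2}$. The trade-off between speed and error accumulation in Euclidean geometry is described in [9,10]. Each of these bounds summarizes the coupling by a single number, such as a norm or a dimension. None determines the rate that a *given* coupling permits.

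In [8], the constraint violation is measured in the $l_\infty$ norm, and the multiplier is bounded through Slater's condition, which in fact bounds its $l_1$ norm. It was recently shown that a Euclidean-smooth convex function can be minimized over an $l_1$ ball at the rate $k^{-3}$, up to logarithms. This was done for quadratics in [11] and in general in [12,13]; see [12,14,15] for the nonsmooth case. Apart from the quadratic case, these methods work with a norm that is fixed in advance. For matrix games, the method of [16] learns the important part of an unknown matrix, but it may multiply that matrix by vectors of its own choice. A coordinator that only announces multipliers cannot do so.

In this paper, we give one method that adapts to the coupling without knowing it. Suppose that block $i$ has coupling matrix $A_i$ and a $\sigma_i$-strongly convex cost. Let $\Lambda$ bound the $l_1$ norm of an optimal multiplier, and put

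$$H:=\sum_{i=1}^N\frac{A_iA_i^T}{\sigma_i},\qquad \kappa_k:=\max_{p}\ \mathrm{eig}_k\big(D_p^{1/2}HD_p^{1/2}\big),\qquad e_k:=\frac{\Lambda^2\kappa_k}{k^2}+\Lambda\sqrt{\frac{\delta\kappa_k}{k}}. \tag{1}$$

Here $p$ ranges over probability vectors, $D_p:=\mathrm{diag}(p)$, and $\mathrm{eig}_k$ is the $k$th largest eigenvalue. For $\delta\le\epsilon/32$, the method reaches accuracy $\epsilon$ in about $k$ rounds as soon as $e_k$ is below $\epsilon$, both up to logarithmic factors. Conversely, for every matrix, a deterministic method needs $k$ rounds on some one-block, equality-constrained problem whenever $e_k>9\epsilon$.

The upper bound is a special case of Theorem 3.1, which does not assume strong convexity. That theorem also shows that plain Lagrangian relaxation converges at a rate given by the discrepancy of the residual vectors. Discrepancy was previously known to bound the length of approximate convex combinations [17]. Here it bounds the number of rounds needed to find them.

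Several ingredients are borrowed. The outer loop combines the multiplier smoothing of Wentges [18] with the gap reduction of level methods [19]. The cuts are analyzed by a variant of Grünbaum's inequality [20]. The second-order correction of the entropy is in the spirit of [21], and the determinant argument is familiar from online row sampling [22]. The weighted matrices below are those of the dual formula for the $\gamma_2$ norm [23]. The lower bounds use the resisting oracle of [6,24]; see also [25]. The new elements are a centre of gravity taken only over directions learned during the run, and a reduction that obtains acceleration from it.

## 2 Problem Statement and Dual Decomposition

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $[\cdot]_+$ for the positive part. The $k$th largest singular value is denoted by $\mathrm{sv}_k$. Both $\mathrm{sv}_k$ and $\mathrm{eig}_k$ are zero when $k$ exceeds the size of the matrix. Logarithms are natural.

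### 2.1 Problem Statement

We consider

$$g^*:=\min_x\ g(x):=\sum_{i=1}^Ng_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i\le b,\quad x\in X:=\prod_{i=1}^NX_i, \tag{2}$$

where $b\in\mathbb R^m$, each $X_i$ is nonempty, closed and convex, and each $g_i$ is convex and continuous on $X_i$. For each $i$, either $X_i$ is compact or $g_i$ is strongly convex. An equality constraint is written as two inequalities.

### 2.2 Lagrangian Dual Decomposition

Let $\mathscr L(x;\lambda):=g(x)+\langle\lambda,Ax-b\rangle$ and $d(\lambda):=\min_{x\in X}\mathscr L(x;\lambda)$. The minimum is attained and can be computed block by block. We call $x\in X$ *$t$-optimal at $\lambda$* if $\mathscr L(x;\lambda)\le d(\lambda)+t$.

In a *round* at $\lambda$, the blocks produce an arbitrary $\delta$-optimal point $x$, called the *response*. The coordinator is told $g(x)$ and $Ax-b$, and nothing else.

**Assumption 1** The coordinator knows $\delta\ge0$ and numbers $\Lambda,G>0$ with the following properties.

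(i) Some $\lambda^*\ge0$ with $\|\lambda^*\|_1\le\Lambda$ satisfies $d(\lambda^*)=g^*$.

(ii) Every response at a point of $Q:=\{\lambda\ge0:\|\lambda\|_1\le2\Lambda\}$ satisfies $\|Ax-b\|_\infty\le G$.

If $\check x\in X$ and $A\check x<b$, then (i) holds for any $\Lambda\ge(g(\check x)-d(0))/\min_j(b-A\check x)_j$. This is the bound used in [3,8]. The number $G$ will appear only inside logarithms. The notation $\tilde{\mathcal O}$ hides fixed powers of $\log(2m)$ and $\log(2\Lambda G/\epsilon)$.

The difficulty of (2) will be measured through the sets

$$R(t):=\{A(x-x'):\ x\text{ and }x'\text{ are both }t\text{-optimal at the same }\lambda\in Q\}.$$

They increase with $t$, and

$$R(ct)\subset cR(t)\qquad\text{for }c\ge1. \tag{3}$$

Indeed, contracting two $ct$-optimal points by the factor $1/c$ towards an exact minimizer makes them $t$-optimal, by convexity.

## 3 Inexact Dual Cutting-Plane Method

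**Definition 3.1** A pair $(\hat x,\hat\lambda)\in X\times Q$ is an *$\epsilon$-solution* of (2) if

$$g(\hat x)+2\Lambda\|[A\hat x-b]_+\|_\infty-d(\hat\lambda)\le\epsilon.$$

We always have $d(\hat\lambda)\le g^*\le g(\hat x)+\Lambda\|[A\hat x-b]_+\|_\infty$. Hence an $\epsilon$-solution satisfies

$$|g(\hat x)-g^*|\le\epsilon,\qquad \|[A\hat x-b]_+\|_\infty\le\epsilon/\Lambda,\qquad g^*-d(\hat\lambda)\le\epsilon.$$

**Definition 3.2** For $P\subset\mathbb R^m$ and $k\ge1$, let

$$s_k(P):=\sup\ \mathrm{sv}_k\big(D_p^{1/2}\,[h_1,\dots,h_\nu]\,D_q^{1/2}\big).$$

The supremum is over all finite lists $h_1,\dots,h_\nu\in P$ and all probability vectors $p\in\mathbb R^m$ and $q\in\mathbb R^\nu$.

The number $s_k(P)$ is nonincreasing in $k$, and it is monotone and positively homogeneous in $P$. It does not change if a zero coordinate is appended to all vectors, or if every $h$ is replaced by $(h,-h)$.

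**Lemma 3.1** *The following statements hold.*

*(i) $s_k(\mathrm{conv}\,P)=s_k(P)$ and $s_k(P-P)\le2s_k(P)$.*

*(ii) If $V$ is a subspace of dimension at most $j$, then $s_{j+k}(P+V)\le s_k(P)$.*

*(iii) With the notation (1), $s_{2k}(H^{1/2}\mathbb B)\le\sqrt{\kappa_k/k}$.*

*(iv) If $0<s<s_{4k}(P)$, then there are $h_1,\dots,h_k\in P$ such that $\|\sum_iy_ih_i\|_\infty\ge s\|y\|_1$ for all $y\in\mathbb R^k$.*

*Proof* The squared singular value in Definition 3.2 equals $\mathrm{eig}_k(D_p^{1/2}CD_p^{1/2})$, where $C=\sum_iq_ih_ih_i^T$. It is monotone in $C$ for the semidefinite order. Thus (i) follows from the matrix convexity of $h\mapsto hh^T$ and from $(h-h')(h-h')^T\preceq2hh^T+2h'h'^T$.

Statement (ii) holds because $\mathrm{sv}_{j+k}(F+F')\le\mathrm{sv}_k(F)$ whenever $F'$ has rank at most $j$.

In (iii), the matrix has the form $D_p^{1/2}H^{1/2}F$, where $F$ has Frobenius norm at most 1. So $\mathrm{sv}_k(F)\le k^{-1/2}$, and we apply $\mathrm{sv}_{2k}(F'F)\le\mathrm{sv}_k(F')\,\mathrm{sv}_k(F)$.

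For (iv), we use the restricted invertibility theorem [26] in the following form. If $v_1,\dots,v_\nu\in\mathbb R^{4k}$ and $\sum_iv_iv_i^T=I$, then there is an index set $J$ of size $k$ such that $\|\sum_{i\in J}y_iv_i\|^2\ge(k/\nu)\|y\|^2$ for all $y\in\mathbb R^J$.

Choose $p$, $q$ and $h_i\in P$ with $\mathrm{eig}_{4k}(D_p^{1/2}CD_p^{1/2})>s^2$. By continuity we may take $q$ rational, and by repeating vectors we may take it uniform. Let $\Pi$ be the projection onto the span of the first $4k$ eigenvectors. Let $\Sigma\succeq s^2I$ be the restriction of the matrix to this span. Applying the theorem to $v_i=\nu^{-1/2}\Sigma^{-1/2}\Pi D_p^{1/2}h_i$ gives

$$\Big\|\sum_{i\in J}y_ih_i\Big\|_\infty\ge\Big\|D_p^{1/2}\sum_{i\in J}y_ih_i\Big\|\ge s\sqrt\nu\,\Big\|\sum_{i\in J}y_iv_i\Big\|\ge s\sqrt k\,\|y\|\ge s\|y\|_1.\qquad\square$$

### 3.1 Inexact Dual Cutting-Plane Algorithm

Put $\bar m:=m+1$ and $\ell:=1+2\log\bar m$. Let $\mathcal S$ be the probability simplex in $\mathbb R^{\bar m}$, with coordinates $0,\dots,m$. The map $z\mapsto2\Lambda(z_1,\dots,z_m)$ takes $\mathcal S$ onto $Q$.

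We first describe the entropic centre-of-gravity procedure (for short, ECG). In each of at most $T$ steps, it proposes a point of $\mathcal S$ and then receives a vector. Its state consists of a polytope $K\subset\mathcal S$, weights $w\in[1,\infty)^{\bar m}$, and a matrix $B$ with $\nu$ stored columns. For $u\in\mathbb R^\nu$, define

$$E(z,u):=\eta\sum_jz_j\log(\bar mw_jz_j)+\frac12\|u-B^Tz\|^2,\qquad\psi(u):=\min_{z\in K}E(z,u),$$

$$Z:=(2\pi)^{-\nu/2}\int_{\mathbb R^\nu}e^{-\psi(u)}\,du.$$

When $K\ne\varnothing$, the minimizer $z(u)$ is unique and continuous in $u$, and $0<Z<\infty$. For $\nu=0$, integration means evaluation at the only point of $\mathbb R^0$.

> **Procedure ECG($T$)**
>
> **Initialization:** Set $K=\mathcal S$, $w=(1,\dots,1)$, $\nu=0$, $\eta=T/(5\ell)$ and $\theta=\eta/48$.
>
> **Iteration:** For $t=1,\dots,T$, do
>
> **Step 1** Propose $z^t$, the mean of $z(u)$ under the probability density proportional to $e^{-\psi(u)}$. Receive $h^t\in\mathbb R^{\bar m}$.
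>
> **Step 2** Look for $c\in\mathbb R^\nu$ with $\|c\|\le1/8$ such that $r:=h^t-Bc$ satisfies
> $$\|r\|_\infty\le\theta\qquad\text{and}\qquad\sum_jw_jr_j^2\le\frac{\theta^2}{T}\sum_jw_j. \tag{4}$$
>
> **Step 3** If such a $c$ exists, make a *cutting step*. Replace $K$ by $\{z\in K:\langle h^t,z-z^t\rangle\ge1\}$, and replace each $w_j$ by $w_j(1+r_j^2/\theta^2)$.
>
> **Step 4** Otherwise, make a *storing step*. Append $h^t$ to $B$ as a new column.

The outer method keeps a centre $y\in Q$, the response $x_y$ obtained there, and the value $\tilde d:=\mathscr L(x_y;y)$. Let $x^1,x^2,\dots$ be all responses obtained so far. By the minimax theorem,

$$U:=\max_{\lambda\in Q}\min_t\mathscr L(x^t;\lambda)=\min_{\xi}\Big\{\sum_t\xi_tg(x^t)+2\Lambda\Big\|\Big[\sum_t\xi_t(Ax^t-b)\Big]_+\Big\|_\infty\Big\}, \tag{5}$$

where $\xi$ ranges over probability vectors. The *gap* is $\Delta:=U-\tilde d$. Put $M:=32\Lambda G/\epsilon$. The inexact dual cutting-plane algorithm (for short, IDCP) is as follows.

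> **Algorithm IDCP**
>
> **Initialization:** Make a round at $y=0$ and set $k=2$.
>
> **Outer loop:** While $\Delta>\epsilon/2$, begin a *stage*. Set
> $$\gamma=\Delta/2,\qquad\alpha=\max\{1/k,\ 4\delta/\gamma\},\qquad T=\lceil8000\,k\log^2(61\ell M)\rceil.$$
> Start a new copy of ECG($T$), and repeat Steps 1–4 until the stage ends.
>
> **Step 1** Let $z$ be the current proposal of ECG and let $\mu=2\Lambda(z_1,\dots,z_m)$. Make a round at $\lambda=(1-\alpha)y+\alpha\mu$, with response $x$.
>
> **Step 2** If $\mathscr L(x;\lambda)\ge\tilde d+\alpha\gamma/2$, make a *serious step*. Replace $(y,x_y)$ by $(\lambda,x)$, update $\tilde d$, and keep the proposal $z$.
>
> **Step 3** Otherwise, make a *null step*. Set $\rho=\tilde d+\gamma-\mathscr L(x;\mu)$, and pass $h=\big(0,\ 2\Lambda(Ax-b)/\rho\big)$ to ECG.
>
> **Step 4** Recompute $\Delta$. If $\Delta\le\gamma$, end the stage. If $\Delta>\gamma$ and $T$ null steps have been made, double $k$ and end the stage.
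>
> **Output:** $\hat\lambda=y$ and $\hat x=\sum_t\xi_tx^t$, where $\xi$ attains the minimum in (5).

The coordinator broadcasts $\xi$, and each block forms its part of $\hat x$ from its own responses. The matrices $A_i$ and the convexity constants are never used.

### 3.2 Convergence Analysis

The first two lemmas show that a cutting step decreases $Z$ by a constant factor. We use Prékopa's theorem [27]: if a function is log-concave in $(u,s)$, then its integral over $u$ is log-concave in $s$.

**Lemma 3.2** *Let $z^t$ be the proposal in a state with $K\neq\varnothing$, and let $h\in\mathbb R^{\bar m}$. Define*

$$\psi_-(u):=\min\{E(z,u):\ z\in K,\ \langle h,z-z^t\rangle\le0\}.$$

*Then $(2\pi)^{-\nu/2}\int e^{-\psi_-(u)}du\ge Z/e$.*

*Proof* Let $\psi(u,s)$ be the minimum of $E(z,u)$ over all $z\in K$ with $\langle h,z-z^t\rangle\le s$, or $+\infty$ if there is no such $z$. This function is jointly convex. Hence

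$$Y(s):=Z^{-1}(2\pi)^{-\nu/2}\int e^{-\psi(u,s)}du$$

is log-concave, and we must show that $Y(0)\ge1/e$.

Let $u$ have density proportional to $e^{-\psi(u)}$. The random variable $a:=\langle h,z(u)-z^t\rangle$ is bounded and has mean zero. Let $\Phi$ be its distribution function. We have $\psi(u,s)=\psi(u)$ whenever $a\le s$, so $Y\ge\Phi$. Moreover, $\Pr[\Phi(a)\le v]\le v$ for $v\in[0,1]$. Jensen's inequality gives

$$\log Y(0)\ge\mathbb E\log Y(a)\ge\mathbb E\log\Phi(a)\ge\int_0^1\log v\,dv=-1.\qquad\square$$

**Lemma 3.3** *A cutting step that leaves $K$ nonempty multiplies $Z$ by at most $e^{-2/5}$. A storing step with $\|h^t\|_\infty\le M$ multiplies $Z$ by at most $1+M$.*

*Proof* Consider a cutting step. Let $K$, $E$ and $\psi$ refer to the state before it, and let $\psi_+$ be the function $\psi$ after it. Take $\psi_-$ from Lemma 3.2 with $h=h^t$. Fix $u$, and let $z^+$ and $z^-$ attain $\psi_+(u)$ and $\psi_-(u)$. Put

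$$\omega_\pm:=\psi_\pm(u)-\psi(u)\ge0,\qquad\omega:=\omega_++\omega_-.$$

We claim that $\omega\ge4$.

The first-order optimality condition at $z(u)$ gives, for every $z\in K$,

$$E(z,u)-\psi(u)\ge\eta\sum_jz_j\log\frac{z_j}{z_j(u)}+\frac12\|B^T(z-z(u))\|^2.$$

The case $z_j(u)=0<z_j$ does not occur, since the directional derivative at $z(u)$ would then be $-\infty$. The relative entropy on the right is at least $\|\sqrt z-\sqrt{z(u)}\|^2$, with square roots taken coordinatewise. Also, $\log(1+v)\ge v/2$ on $[0,1]$. So the update of the weights increases $E(z^+,u)$ by at least $\eta\sum_jz_j^+r_j^2/(2\theta^2)$.

Put $\zeta:=\sqrt{z^+}-\sqrt{z^-}$. These facts and the triangle inequality yield

$$\|\zeta\|^2\le\frac{2\omega}\eta,\qquad\|B^T(z^+-z^-)\|^2\le4\omega,\qquad\sum_jz_j^+r_j^2\le\frac{2\theta^2\omega}\eta.$$

Since $z_j^+-z_j^-=2\zeta_j\sqrt{z_j^+}-\zeta_j^2$, we obtain

$$\langle r,z^+-z^-\rangle\le2\Big(\sum_jz_j^+r_j^2\Big)^{1/2}\|\zeta\|+\theta\|\zeta\|^2\le\frac{6\theta\omega}\eta=\frac\omega8.$$

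Recall that $h^t=Bc+r$ with $\|c\|\le1/8$. Therefore

$$1\le\langle h^t,z^+-z^-\rangle\le\frac{\sqrt\omega}4+\frac\omega8,$$

which proves the claim.

From $(1-e^{-\omega_+})(1-e^{-\omega_-})\ge0$ we now get

$$e^{-\psi_+(u)}+e^{-\psi_-(u)}\le(1+e^{-4})\,e^{-\psi(u)}.$$

Integrate this inequality and use Lemma 3.2. The new value of $Z$ is at most $(1+e^{-4}-e^{-1})Z\le e^{-2/5}Z$.

A storing step adds a coordinate $v$ to $u$. Since $|\langle h^t,z\rangle|\le M$ on $\mathcal S$, the new function $\psi$ is at least $\psi(u)+\frac12[|v|-M]_+^2$. Integration in $v$ gives a factor of at most $1+2M/\sqrt{2\pi}\le1+M$. $\square$

The next result says that ECG can be cut off many times only by vectors with many large weighted singular values.

**Proposition 3.1** *Let $M\ge1$. Suppose that ECG($T$) receives $h^1,\dots,h^T$ with $\|h^t\|_\infty\le M$, and that some $z^\circ\in\mathcal S$ satisfies $\langle h^t,z^\circ-z^t\rangle\ge1$ for all $t$. Then*

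$$s_j(\{h^1,\dots,h^T\})\ge\frac1{680\,\ell}\qquad\text{for every integer }1\le j\le\frac T{1330\log^2(61\ell M)}.$$

*Proof* We first show that many vectors are stored. By (4), the final weights $\bar w$ satisfy

$$\sum_j\bar w_j\le\bar m(1+1/T)^T\le e\bar m.$$

The point $z^\circ$ always belongs to $K$. So in the final state $\psi(u)\le\eta\ell+\frac12\|u-B^Tz^\circ\|^2$, and hence $Z\ge e^{-T/5}$. Initially $Z=1$. If $\nu$ is the number of storing steps, Lemma 3.3 gives

$$-\frac T5\le-\frac25(T-\nu)+\nu\log(1+M).$$

Since $e^{2/5}(1+M)\le3M$, it follows that

$$\nu\ge\frac T{5\log(3M)}. \tag{6}$$

Next we find one weighting of the coordinates that serves all storing steps. At a storing step $t$, condition (4) fails for every admissible $c$. Thus, with $W:=\sum_jw_j$ and $r=h^t-Bc$,

$$\max_jr_j^2+\frac TW\sum_jw_jr_j^2>\theta^2\qquad\text{whenever }\|c\|\le1/8.$$

Write the maximum as $\max_q\sum_jq_jr_j^2$ over $q\in\mathcal S$. The resulting expression is linear in $q$ and convex in $c$. By the minimax theorem, there is $q^t\in\mathcal S$ such that $\sum_j(q_j^t+Tw_j/W)r_j^2\ge\theta^2$ for all these $c$.

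Consider the vector

$$\frac1T\sum_{t\text{ storing}}q^t+\frac{\bar w}{\bar m}.$$

Its coordinates sum to at most $1+e<4$. It dominates $q^t/T+w/W$ at each storing step, because $w\le\bar w$ and $W\ge\bar m$. Normalize it to a probability vector $p$. Then, at every storing step,

$$\|D_p^{1/2}(h^t-Bc)\|^2\ge\tau:=\frac{\theta^2}{4T}=\frac T{(480\ell)^2}\qquad\text{whenever }\|c\|\le1/8. \tag{7}$$

Finally, let $B$ be the final matrix, with columns $B_1,\dots,B_\nu$, and put $\Gamma:=B^TD_pB$. The $i$th pivot in the Gaussian elimination of $\Gamma+64\tau I$ equals

$$\min_{c\in\mathbb R^{i-1}}\Big\{\Big\|D_p^{1/2}\Big(B_i-\sum_{l<i}c_lB_l\Big)\Big\|^2+64\tau(1+\|c\|^2)\Big\}.$$

It is at least $65\tau$. This follows from (7) when $\|c\|\le1/8$, and from the second term otherwise. Taking the product of the pivots, we find

$$\sum_{i=1}^\nu\log\Big(1+\frac{\mathrm{eig}_i(\Gamma)}{64\tau}\Big)\ge\nu\log\frac{65}{64}\ge\frac\nu{65}.$$

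An eigenvalue below $\tau/2$ contributes at most $1/128$ to this sum. Every eigenvalue is at most $\mathrm{tr}\,\Gamma\le TM^2$, so it contributes at most $\log(1+(60\ell M)^2)\le2\log(61\ell M)$. Let $J$ be the number of eigenvalues that are at least $\tau/2$. By (6),

$$J\ge\frac{\nu\,(1/65-1/128)}{2\log(61\ell M)}\ge\frac T{1330\log^2(61\ell M)}.$$

Give the stored vectors equal weights in Definition 3.2. Then $s_J\ge\sqrt{\tau/(2\nu)}\ge\sqrt{\tau/(2T)}\ge1/(680\ell)$. $\square$

We can now prove the main result.

**Theorem 3.1** *Suppose that Assumption 1 holds, $0<\epsilon\le\Lambda G$ and $\delta\le\epsilon/32$. Let $k_*\ge1$ be any integer such that*

$$\Lambda\,s_{k_*}\Big(R\Big(\delta+\frac\epsilon{k_*}\Big)\Big)\le\frac{\epsilon}{10^5\,\ell}. \tag{8}$$

*Then Algorithm IDCP returns an $\epsilon$-solution after $\mathcal O(k_*\log^3(\ell M))$ rounds, with an absolute implied constant.*

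*Proof* During the run, $U$ does not increase and $\tilde d$ does not decrease. Moreover, $\tilde d\le g^*+\delta\le U+\delta$, because $\lambda^*\in Q$. Consider one stage. Since $\gamma>\epsilon/4$, we have

$$\alpha\le\frac12,\qquad4\delta\le\alpha\gamma,\qquad\alpha\le\frac{16}\epsilon\Big(\delta+\frac\epsilon k\Big). \tag{9}$$

*Serious steps.* Each serious step raises $\tilde d$ by at least $\alpha\gamma/2$, and the total rise in the stage is at most $2\gamma+\delta$. By (9), there are at most $4/\alpha+1/2$ serious steps, hence at most $4k$. So the residuals $Ax_y-b$ of all centres of the stage span a subspace $V$ of dimension at most $5k$.

*Null steps.* At a null step, put $\beta:=\mathscr L(x;y)-d(y)\ge0$. Then $\mathscr L(x;y)\ge\tilde d-\delta+\beta$. The test in Step 2 has failed, so

$$(1-\alpha)\mathscr L(x;y)+\alpha\mathscr L(x;\mu)<\tilde d+\alpha\gamma/2.$$

Together with (9), these inequalities give

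$$\rho>\frac\gamma2+\frac{1-\alpha}\alpha(\beta-\delta)\ge\frac\gamma4+\frac\beta{2\alpha}. \tag{10}$$

In particular, $\rho>\epsilon/16$ and $\|h\|_\infty\le M$.

Inequality (10) also gives $4\alpha\rho\ge\alpha\gamma+2\beta\ge\max\{\delta,\beta\}$. Thus both $x$ and $x_y$ are $4\alpha\rho$-optimal at $y$. Since $64\rho/\epsilon\ge1$, (9) and (3) imply

$$A(x-x_y)\in R(4\alpha\rho)\subset\frac{64\rho}\epsilon\,R\Big(\delta+\frac\epsilon k\Big).$$

Ignoring the zero coordinate, we conclude that every vector passed to ECG satisfies

$$h\in V+\frac{128\Lambda}\epsilon\,R\Big(\delta+\frac\epsilon k\Big). \tag{11}$$

*Consistency of the cuts.* Suppose that $\Delta>\gamma$ at some moment of the stage. Let $\lambda^\circ$ attain the maximum in (5), and let $z^\circ\in\mathcal S$ correspond to it. Every response $x$ obtained so far satisfies $\mathscr L(x;\lambda^\circ)>\tilde d+\gamma$, for the current value of $\tilde d$ and hence for all earlier values. So every earlier null step of the stage has

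$$\langle h,z^\circ-z\rangle=\frac{\mathscr L(x;\lambda^\circ)-\mathscr L(x;\mu)}\rho\ge1.$$

In particular, $K$ is nonempty whenever a proposal is requested.

*The parameter $k$ stays below $2k_*$.* The left side of (8) is nonincreasing in $k_*$, so (8) holds for every $k\ge k_*$. Suppose that a stage with $k\ge k_*$ ends by doubling $k$. By the choice of $T$, Proposition 3.1 applies with $j=6k$. Using (11) and Lemma 3.1(ii), we get

$$\frac1{680\,\ell}\le s_{6k}(\{h^1,\dots,h^T\})\le\frac{128\Lambda}\epsilon\,s_k\Big(R\Big(\delta+\frac\epsilon k\Big)\Big)\le\frac{128}{10^5\,\ell}.$$

This is a contradiction. Hence $k\le2k_*$ throughout the run.

*Counting rounds.* A stage has at most $T+4k=\mathcal O(k\log^2(\ell M))$ rounds. For the stages that double $k$, these bounds form a geometric series. Every other stage halves $\Delta$, which is initially at most $2\Lambda G$. So there are $\mathcal O(\log M)$ such stages, and the bound on the rounds follows.

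At termination, (5) and the convexity of $g$ give

$$g(\hat x)+2\Lambda\|[A\hat x-b]_+\|_\infty-d(y)\le U-\tilde d+\delta\le\epsilon.\qquad\square$$

Inclusion (11) explains where the acceleration comes from. With short steps, each cut is the sum of a multiple of the residual at the centre and a small remainder. There are few centres, and ECG pays only a polylogarithmic number of steps for each of their directions.

### 3.3 Rates and Inner Accuracy

We now evaluate condition (8). Below, $c_0>0$ is a sufficiently small absolute constant.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, let each $g_i$ be $\sigma_i$-strongly convex, and use the notation (1). If $e_k\le c_0\epsilon/\ell^2$, then IDCP stops after $\mathcal O(k\log^3(\ell M))$ rounds. In particular, with $L:=\max_jH_{jj}$, it stops after*

$$\tilde{\mathcal O}\Big(1+\Big(\frac{L\Lambda^2}\epsilon\Big)^{1/3}+\frac{\Lambda\sqrt{L\delta}}\epsilon\Big)\quad\text{rounds.} \tag{12}$$

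*Proof* Let $x(\lambda)$ be the exact minimizer at $\lambda$. A $t$-optimal point $x$ satisfies $\sum_i\sigma_i\|x_i-x_i(\lambda)\|^2\le2t$. Hence $R(t)\subset\sqrt{8t}\,H^{1/2}\mathbb B$. By Lemma 3.1(iii),

$$\Lambda^2s_{2k}\Big(R\Big(\delta+\frac\epsilon{2k}\Big)\Big)^2\le\frac{8\Lambda^2\delta\kappa_k}k+\frac{4\Lambda^2\epsilon\kappa_k}{k^2}\le8e_k^2+4\epsilon e_k.$$

So (8) holds with $k_*=2k$. Finally, $\mathrm{tr}(D_p^{1/2}HD_p^{1/2})\le L$ gives $\kappa_k\le L/k$, which yields (12). $\square$

For a bounded set $P\subset\mathbb R^m$, define its *discrepancy* by

$$\mathrm{disc}_k(P):=\sup_{h_1,\dots,h_k\in P}\ \min_{\pm}\ \|\pm h_1\pm\dots\pm h_k\|_\infty.$$

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, suppose that $AX$ lies in a translate of $\mathrm{conv}\,P$, where $P$ is bounded and need not be known. Then IDCP stops after $\mathcal O(k\log^3(\ell M))$ rounds if either*

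$$\Lambda\,s_k(P)\le\frac{c_0\epsilon}\ell\qquad\text{or}\qquad\frac{\Lambda\,\mathrm{disc}_k(P)}k\le\frac{c_0\epsilon}\ell.$$

*Proof* Lemma 3.1(i) gives $s_k(R(t))\le2s_k(P)$ for all $t$ and $k$. Taking $y\in\{\pm1\}^k$ in Lemma 3.1(iv) gives $s_{4k}(P)\le\mathrm{disc}_k(P)/k$. Now apply Theorem 3.1 with $k_*=k$ or $k_*=4k$. $\square$

**Remark 3.1**

(i) When it is run with the Slater bound $\Lambda$, the method of [8] is certified after about $\Lambda\sqrt{L_d/\epsilon}$ rounds, with $\delta$ of order $\epsilon^{3/2}$. Here $L_d=\sum_i\|A_i\|^2/\sigma_i\ge\|H\|\ge L$. By (12), IDCP needs $\tilde{\mathcal O}(\epsilon^{-1/3})$ rounds already with $\delta$ of order $\epsilon^{4/3}$. Even with $\delta=\epsilon/32$, it needs only $\tilde{\mathcal O}(1+\Lambda\sqrt{L/\epsilon})$ rounds. For exact responses, the results of [12,13] give the exponent $1/3$ with $\|H\|$ in place of $L$, and $\|H\|/L$ can be as large as $m$. The bound of [8] can still be the better one if $\|\lambda^*\|$ is known to be much smaller than $\Lambda$.

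(ii) Structured couplings give faster rates. Consider storage constraints over a horizon of $m$ periods, so that $(Ax)_j=\sum_i\sum_{l\le j}x_{i,l}$. Then $H=FF^T$, where row $j$ of $F$ is $\sqrt{L/m}$ times the indicator of $\{1,\dots,j\}$. Every row is within $\sqrt{L/k}$ of one of $k$ evenly spaced rows. Subtracting this part of rank at most $k$ and using the trace bound gives $\kappa_{2k}\le L/k^2$. The number of rounds is therefore

$$\tilde{\mathcal O}\big(1+(L\Lambda^2/\epsilon)^{1/4}+(L\Lambda^2\delta/\epsilon^2)^{1/3}\big).$$

(iii) Condition (8) always holds with $k_*=\mathrm{rank}(A)+1$, so the classical cutting-plane bound is recovered up to logarithms. Suppose next that the blocks without strong convexity have total dimension $n_0$, and form $H$ from the other blocks. By Lemma 3.1(ii), Corollary 3.1 then holds with $\tilde{\mathcal O}(n_0)$ additional rounds. No smoothing is needed.

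(iv) Take $\Lambda=1$ in Corollary 3.2.

- If $P\subset[-1,1]^m$, random signs give $\mathrm{disc}_k(P)\le\sqrt{2k\log(2m)}$. This recovers the usual $\tilde{\mathcal O}(\epsilon^{-2})$ rounds.
- If $P$ consists of the columns of a totally unimodular matrix, then $\mathrm{disc}_k(P)\le1$ [28]. So $\tilde{\mathcal O}(\epsilon^{-1})$ rounds suffice.
- If $P$ consists of the columns of a 0–1 matrix whose rows have VC dimension at most a fixed $v\ge2$, then $\mathrm{disc}_k(P)=\mathcal O(k^{1/2-1/(2v)})$ [29]. So $\tilde{\mathcal O}(\epsilon^{-2v/(v+1)})$ rounds suffice.

These bounds also apply to the Lagrangian relaxation of a problem with finite sets $X_i$. One replaces block $i$ by the convex hull of the pairs $(g_i(x_i),A_ix_i)$.

## 4 Lower Bounds

In this section there is one block, and the constraint is $Ax=0$. Multipliers are then signed vectors. Writing the constraint as two inequalities changes neither $s_k$ nor $\kappa_k$, so the upper bounds of Section 3 apply. A method may know $A$, may query any multiplier, and may see each response in full.

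We say that a method has *error at least $\epsilon'$* on a problem if both of the following hold:

- its output $\hat\lambda$ satisfies $g^*-d(\hat\lambda)\ge\epsilon'$;
- every convex combination $\hat x$ of its responses satisfies $\Lambda\|A\hat x\|_\infty\ge\epsilon'$.

Both proofs use the same adversary. Fix linearly independent vectors $f_1,\dots,f_k$ and a deterministic method that makes fewer than $k$ rounds. We may assume that it makes exactly $k-1$, at $\lambda^1,\dots,\lambda^{k-1}$, and we write $\lambda^k:=\hat\lambda$. On seeing $\lambda^t$, the adversary selects an unused index $j$ that maximizes $|\langle\lambda^t,Af_j\rangle|$. It sets $v_t:=\pm f_j$, with the sign that makes this product nonpositive. Whatever happens later,

$$\langle\lambda^t,Av_t\rangle\le0,\qquad\langle\lambda^t,Av_t\rangle\le\langle\lambda^t,Av_l\rangle\quad\text{for }l>t. \tag{13}$$

The feasible set of the block is the simplex $X:=\mathrm{conv}\{0,v_1,\dots,v_k\}$.

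**Theorem 4.1** *Let $P\subset\mathbb R^m$ be compact, convex and symmetric about the origin. Let $\Lambda>0$ and $0<s<s_{4k}(P)$. Every deterministic method with fewer than $k$ rounds has error at least $\Lambda s$ on some problem with $A=I$, $X\subset P$, an affine cost, exact responses, and an optimal multiplier of $l_1$ norm at most $\Lambda$.*

*Proof* Take $f_1,\dots,f_k$ from Lemma 3.1(iv). Let $g$ be affine, with $g(0)=\Lambda s$ and $g(v_t)=0$ for all $t$. Then $g^*=\Lambda s$.

Every convex combination of the $v_t$ has $l_\infty$ norm at least $s$. By the minimax theorem, some $\lambda^*$ with $\|\lambda^*\|_1\le\Lambda$ satisfies $\langle\lambda^*,v_t\rangle\ge\Lambda s$ for all $t$. Hence $d(\lambda^*)=g^*$.

In round $t$, respond with the point among $v_1,\dots,v_t$ that has the smallest Lagrangian. By (13), it is an exact minimizer over $X$, and it does not depend on later choices. Finally, $d(\hat\lambda)\le\langle\lambda^k,v_k\rangle\le0$, and every convex combination of the responses has $l_\infty$ norm at least $s$. $\square$

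**Theorem 4.2** *Let $A\in\mathbb R^{m\times n}$, $\sigma>0$, $\Lambda>0$ and $\delta\ge0$. Use the notation (1) with $H=AA^T/\sigma$, and suppose that $\kappa_k>0$. Every deterministic method with fewer than $k$ rounds has error at least*

$$\max\Big\{\frac{\Lambda^2\kappa_k}{4k^2},\ \Lambda\sqrt{\frac{2\delta\kappa_k}k}-\delta\Big\}\ge\frac{e_k}8-\delta$$

*on some problem with the matrix $A$, a $\sigma$-strongly convex quadratic cost, $\delta$-optimal responses, and an optimal multiplier of $l_1$ norm at most $\Lambda$.*

*Proof* After rescaling $x$, we may assume that $\sigma=1$. Let $p$ attain $\kappa_k$, and let $V$ be spanned by the first $k$ right singular vectors of $D_p^{1/2}A$. Every $y\in V$ can be written as $A^TD_p^{1/2}\phi$ with $\|\phi\|\le\|y\|/\sqrt{\kappa_k}$. By the Cauchy–Schwarz inequality,

$$y=A^T\lambda\quad\text{for some }\lambda\text{ with }\|\lambda\|_1\le\|y\|/\sqrt{\kappa_k}. \tag{14}$$

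Let $f_1,\dots,f_k$ be an orthogonal basis of $V$ whose vectors have a common length $r>0$. Put $c_*:=\Lambda r\sqrt{\kappa_k/k}$. Let $g(x):=\frac12\|x\|^2+\varphi(x)$, where $\varphi$ is affine with $\varphi(0)=c_*$ and $\varphi(v_t)=c_t\ge0$. The numbers $r$ and $c_t$ are chosen below.

Since $A$ is injective on $V$, the origin is the only feasible point, and $g^*=c_*$. Apply (14) to $y=(c_*/r^2)\sum_tv_t$. This gives $\lambda^*$ with $\|\lambda^*\|_1\le\Lambda$ and $\langle\lambda^*,Av_t\rangle=c_*$ for all $t$. The affine function $\varphi(x)+\langle\lambda^*,Ax\rangle$ is at least $c_*$ at every vertex of $X$. Hence $d(\lambda^*)=g^*$.

Put $\bar g:=r^2/2+\max_tc_t$. By (13), $d(\hat\lambda)\le g(v_k)\le\bar g$. All responses below will lie in $\mathrm{conv}\{v_1,\dots,v_k\}$, where $g\le\bar g$. For a point $\hat x$ of this set, $c_*=d(\lambda^*)\le\bar g+\Lambda\|A\hat x\|_\infty$. The error is therefore at least $c_*-\bar g$. It remains to choose the parameters and the responses.

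*The inexact term.* Suppose that $\delta>0$, and take $r=\sqrt{2\delta}$ and $c_t=0$. In round $t$, respond with the best of $v_1,\dots,v_t$. By (13), this point minimizes the affine part of the Lagrangian over $X$. Its quadratic part equals $\delta$, so it is $\delta$-optimal. The error is at least

$$c_*-\delta=\Lambda\sqrt{2\delta\kappa_k/k}-\delta.$$

*The exact term.* Take $r=\Lambda\sqrt{\kappa_k/k}/(2k)$ and $c_t=(t-1)r^2$, so that $c_*=2kr^2$. Let $\xi_0,\dots,\xi_k$ be barycentric coordinates on $X$. In round $t$, the Lagrangian equals

$$c_*\xi_0+\sum_{l=1}^k\Big(a_l\xi_l+\frac{r^2}2\xi_l^2\Big),\qquad a_l:=c_l+\langle\lambda^t,Av_l\rangle.$$

By (13), $c_*\ge a_t+r^2$, and $a_l\ge a_t+r^2$ for $l>t$. Suppose that $\xi_0>0$, or that $\xi_l>0$ for some $l>t$. Then $\xi_t<1$, so the partial derivative in $\xi_t$ is less than $a_t+r^2$. Moving a little weight to $\xi_t$ decreases the Lagrangian.

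Thus the exact minimizer lies in $\mathrm{conv}\{v_1,\dots,v_t\}$ and does not depend on later choices. Respond with it. Since $\bar g\le kr^2$, the error is at least $kr^2=\Lambda^2\kappa_k/(4k^2)$. $\square$

For $\delta\le\epsilon/32$, Theorem 4.2 shows that $k$ rounds are necessary when $e_k>9\epsilon$. Corollary 3.1 shows that $\tilde{\mathcal O}(k)$ rounds suffice when $e_k\le c_0\epsilon/\ell^2$. Theorem 4.1 and Corollary 3.2 are related in the same way.

## 5 Conclusions

We have given a dual decomposition method whose number of rounds is governed by the single condition (8). It yields accelerated, nonsmooth and cutting-plane rates without knowing the coupling matrices or the convexity constants. For deterministic methods on one-block problems with equality constraints, it is optimal up to logarithmic factors for every matrix in the strongly convex case, at every inner accuracy $\delta\le\epsilon/32$. In the convex case, it is optimal in the same sense for every compact symmetric convex set of residuals.

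The results concern rounds only. The constants are large, the blocks must keep their past responses, and each proposal requires an integral against a log-concave density. No claim is made about running time, and no numerical experiments were carried out. The lower bounds do not cover randomized methods, one-sided constraints with a prescribed matrix, or a prescribed splitting into small blocks.
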